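# The Robust Separability Threshold Determines the Class Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial training of a linear classifier behaves in two different ways, depending on whether some hyperplane separates the training data despite every allowed perturbation. For a high-dimensional mixture of two isotropic Gaussians, the two regimes are divided by a known curve in the plane of perturbation radius and sampling ratio. We ask the inverse question: how much does this curve say about the class mean? With no adversary, or a Euclidean one, it reveals only the length of the mean. We prove that for $\ell_\infty$ and $\ell_1$ adversaries any arc of the curve determines the mean, asymptotically, up to permutations and sign changes of the coordinates. No moment beyond the second is needed. For bounded entries we find the optimal stability of this inverse problem: a relative error $\eta$ in the curve leaves an uncertainty of exact order $\log\log(1/\eta)/\log(1/\eta)$ in their distribution. For every other $p\ne2$, the $\ell_p$ curve determines the distribution of the magnitudes of the entries when they have exponential tails, and we compute the order at which each moment appears. The main proof turns the threshold into boundary data for a heat equation.

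## 1 Introduction

Sharp phase transitions in high-dimensional statistics usually retain very little information about the signal. The number of measurements needed for $\ell_1$ recovery depends only on the sparsity [DT09, ALMT14]. The number of Gaussian samples that a hyperplane through the origin can separate depends on the signal only through its strength [Cov65, CS20, DKT19].

Javanmard and Soltanolkotabi [JS20] found a phase transition of this kind in adversarial training. For Gaussian mixtures with means $\pm\mu$, they computed the largest ratio of samples to dimension at which the data stay separable under $\ell_p$ perturbations. They point out that the direction of $\mu$ should matter, and their formula involves the distribution of its entries. The formula is a nested optimization, however, and it does not show how much of this distribution survives.

As an illustration, take two unit vectors, one with equal entries and one spread evenly over half of the coordinates. They have the same classical threshold, and the same robust threshold at every $\ell_2$ radius. We will see that their $\ell_\infty$ thresholds differ at every positive radius. One might expect that some other pair would still give the same curve, as happens if the curve depends on a few summary statistics. This is the question we study:

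> *Can two essentially different class means have the same robust separability threshold?*

### 1.1 Contributions

For $p=\infty$ and $p=1$ the answer is no. If two thresholds agree on an interval of radii, however short, then the means agree asymptotically up to the symmetries of the perturbation ball (Theorem 4.1). The distribution of the magnitudes of the entries can therefore be estimated from the margins of nested subsamples alone (Corollary 4.2). We also determine the modulus of continuity of the inverse map up to constants (Theorem 4.3).

For $1<p<\infty$ with $p\neq2$, the first even moment at which two means differ gives the leading term in the ratio of their thresholds at large radii (Theorem 4.4). When $p$ is an even integer, the $\ell_p$ norm itself sees only finitely many moments. The threshold still sees all of them, through corrections whose coefficients are Fuss–Catalan numbers.

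Finally, concentrating the energy of the mean on fewer coordinates strictly raises the threshold when $p>2$ and strictly lowers it when $p<2$ (Theorem 4.5).

### 1.2 Related work

**Separability thresholds.** The classical threshold is computed in [Cov65, CS20, DKT19, MKLZ20]. The robust threshold is due to [JS20] and is also discussed in [TPT20]. The related $\ell_1$ margin is analyzed in [LS22], and adversarial training with structured features in [TVLK24]. These papers pass from the model to its asymptotic behavior. The closest inverse result we know is the ProbeFrontier method of Sur and Candès [SC19], which reads one number, the signal strength, off the classical threshold. We show that the robust threshold yields a whole distribution.

**Uniqueness and stability.** Our stopping argument is the probabilistic form of the parabolic maximum principle, familiar from Root's barrier for the Skorokhod embedding problem (see [CW13]). The moment matching and polynomial approximation in the stability proof follow the literature on Gaussian deconvolution [CL11, WY20]. The special role of even $p$ recalls the Plotkin–Rudin equimeasurability theorem [Rud76], which fails for all even $p$. Here only $p=2$ is exceptional.

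## 2 Problem formulation

**Notations.** We write $\|v\|_{\ell_p}$ for norms of vectors and $\|X\|_p$ for norms of random variables, with $1/p+1/q=1$. The variable $H$ is standard normal and independent of everything else. Its distribution function is $\Phi$, and $\phi_s$ is the density of $sH$. Wasserstein distances are denoted by $W_1$ and $W_2$.

### 2.1 Robust separability

Following [JS20], we call data $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i\le n$, *$\varepsilon$-separable* if some $\theta$ satisfies
$$y_i\langle x_i,\theta\rangle>\varepsilon\,d^{1/p-1/2}\,\|\theta\|_{\ell_q}\qquad\text{for all }i .$$
This says that $\theta$ classifies every sample correctly after any perturbation of $\ell_p$ norm at most $\varepsilon d^{1/p-1/2}$.

### 2.2 Data model and asymptotic setting

The samples are i.i.d., and $x_i\sim\mathsf N(y_i\mu,I_d)$ given $y_i$.

**Assumption 1.** As $d\to\infty$, we have $n/d\to\delta\in(0,\infty)$. The empirical law of the entries of $\sqrt d\,\mu$ converges in $W_2$ to the law of a random variable $M\in L^2$.

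We call the law of $|M|$ the *profile* of the mean. Permuting coordinates or changing their signs does not affect the probability of separability. The profile is therefore the most that a threshold could reveal.

## 3 Prelude: a one-variable formula for the threshold

For $x\ge0$ and $\varepsilon\geq 0$, define
$$T(x)=\sup_{b\in\mathbb R}\frac{x+b}{\|(b+H)_+\|_2},\qquad D_M(s,\varepsilon)=\inf\big\{\|M+sH-Z\|_2:\ \|Z\|_p\le\varepsilon\big\}.$$
The function $T$ is universal. The mean and the adversary enter only through $D_M$.

**Proposition 3.1.** *Let $1\le p\le\infty$ and*
$$\delta_M(\varepsilon)=\min_{s>0}\ \frac{T(D_M(s,\varepsilon))^2}{s^2}.\tag{3.1}$$
*Under Assumption 1, the probability of $\varepsilon$-separability tends to one if $\delta<\delta_M(\varepsilon)$, and to zero if $\delta>\delta_M(\varepsilon)$.*

This is the threshold of [JS20] in a form suited to inversion. Appendix A gives a proof under our assumption.

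- **Example 1 (no adversary).** Here $D_M(s,0)=(\mathbb EM^2+s^2)^{1/2}$, so the threshold depends only on $\mathbb EM^2$.
- **Example 2 ($\ell_2$ perturbations).** Here $D_M(s,\varepsilon)=((\mathbb EM^2+s^2)^{1/2}-\varepsilon)_+$. The entire curve depends only on $\mathbb EM^2$.

**Remark 3.2.** For finite $p$, the radius in [JS20] is measured in units of $\|\mu\|_{\ell_p}$, which corresponds to $\varepsilon=\varepsilon_0\|M\|_p$. Lemma C.1 gives $\varepsilon^2\delta_M(\varepsilon)\to\|H\|_p^2$ as $\varepsilon\to\infty$. Thus the full curve, plotted against $\varepsilon_0$, reveals $\|M\|_p$ and determines $\delta_M$.

## 4 Main results

### 4.1 Uniqueness for $\ell_\infty$ and $\ell_1$ perturbations

**Theorem 4.1.** *Let $p\in\{1,\infty\}$ and $M,N\in L^2$. If $\delta_M=\delta_N$ on a set of radii with a limit point in $(0,\infty)$, then $|M|$ and $|N|$ have the same law.*

Thus, if two profiles differ, every interval of radii contains an $\varepsilon$ at which separability distinguishes them. For a suitable $\delta$, one data set is $\varepsilon$-separable and the other is not, with probability tending to one.

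Let $\hat\varepsilon_k$ be the supremum of the radii at which the first $k$ samples are separable, or zero if there are none.

**Corollary 4.2.** *Let $p\in\{1,\infty\}$.*

*(a) Two sequences of means $\mu,\mu'$ obeying Assumption 1 have the same threshold if and only if $\min_\Pi\|\mu-\Pi\mu'\|_{\ell_2}\to0$, where $\Pi$ ranges over signed permutation matrices.*

*(b) Fix any $\delta>0$ and any $W_2$-compact class of profiles. There is an estimator depending only on $d$ and $\hat\varepsilon_1,\dots,\hat\varepsilon_n$ that is $W_2$-consistent for every profile in the class.*

### 4.2 Precise order of stability

We measure the distance between two thresholds by
$$\Delta(M,N)=\sup_{\varepsilon\ge0}\big|\log\delta_M(\varepsilon)-\log\delta_N(\varepsilon)\big|.$$

**Theorem 4.3.** *Let $p\in\{1,\infty\}$ and $B>0$. There are $c,C,\eta_0>0$, depending only on $B$, such that for $0<\eta<\eta_0$,*
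$$c\,\frac{\log\log(1/\eta)}{\log(1/\eta)}\ \le\ \sup_{\substack{|M|,|N|\le B\\ \Delta(M,N)\le\eta}}W_1(|M|,|N|)\ \le\ C\,\frac{\log\log(1/\eta)}{\log(1/\eta)}.$$

This is the modulus familiar from Gaussian deconvolution of a compactly supported law. In this sense, the optimizations in (3.1) cause no loss beyond that caused by the noise.

### 4.3 Intermediate values of $p$

**Theorem 4.4.** *Let $1<p<\infty$ with $p\ne2$, and let $M,N$ have finite moments of all orders. Suppose that $k\ge1$ is the least integer with $\mathbb EM^{2k}\ne\mathbb EN^{2k}$. Let $j\ge0$ be the least integer for which*
$$r=p+j(p-2)\notin\{2,4,\dots,2k-2\}.$$
*Then, as $\varepsilon\to\infty$,*
$$\log\frac{\delta_N(\varepsilon)}{\delta_M(\varepsilon)}\ \sim\ c_{p,k}\,\big(\mathbb EN^{2k}-\mathbb EM^{2k}\big)\Big(\frac{\|H\|_p}{\varepsilon}\Big)^{2k+2j},$$
*where*
$$c_{p,k}=\frac{2(-1)^j\,\mathsf C_{j+1}\,\mathbb E|H|^r}{(2k)!\,(\mathbb E|H|^p)^{j+1}}\prod_{i=1}^{k-1}(r-2i)\ne0,\qquad \mathsf C_i=\frac1{(p-2)i+1}\binom{(p-1)i}{i}.$$
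*In particular, if two such thresholds agree along a sequence $\varepsilon\to\infty$, then all even moments agree. If also $\mathbb Ee^{c|M|}<\infty$ for some $c>0$, the profiles are equal.*

We have $j=0$ unless $p$ is even and $2k>p$. For example, $c_{p,1}=1$ and $c_{p,2}=(p-2)/12$. For $p=4$, the sixth moment appears at order $\varepsilon^{-8}$, with $c_{4,3}=-1/9$.

### 4.4 The effect of concentrating the mean

Write $M^2\preceq N^2$ if $\mathbb Ef(M^2)\le\mathbb Ef(N^2)$ for all convex $f$. This is the limiting form of majorization of the squared entries, and it forces $\mathbb EM^2=\mathbb EN^2$.

**Theorem 4.5.** *Suppose that $M,N\in L^2$ have different profiles and $M^2\preceq N^2$. For every $\varepsilon>0$,*
$$\delta_M(\varepsilon)<\delta_N(\varepsilon)\quad\text{if }2<p\le\infty,\qquad\qquad\delta_M(\varepsilon)>\delta_N(\varepsilon)\quad\text{if }1\le p<2 .$$

Among means of a given length, the flat one is therefore the hardest to separate for $p>2$ and the easiest for $p<2$.

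## 5 Proof sketch and mathematical challenges

The difficulty is that (3.1) samples the function $D_M$ only along a curve of minimizers, and this curve depends on the unknown $M$. Two profiles with the same threshold are sampled along different curves. We outline the argument for $p=\infty$.

**Step I: A one-sided comparison.** Let $s_M(\varepsilon)$ be the minimizer in (3.1). It is also a competitor in the problem for $N$. Hence $\delta_M=\delta_N$ implies $D_M\le D_N$ on the curve $(s_M(\varepsilon),\varepsilon)$.

**Step II: A heat equation.** The function $D_M^2=\mathbb E(|M+sH|-\varepsilon)_+^2$ solves the heat equation with time $s^2$ and space variable $\varepsilon$. The curve of Step I starts on the line $\varepsilon=0$, where $D_M^2-D_N^2$ is constant, and runs to $s=\infty$. The maximum principle extends the inequality to the region between the line and the curve.

**Step III: Exchanging the profiles.** The reverse inequality holds in the corresponding region for $N$. The two regions overlap, and on the overlap $D_M=D_N$. Analytic continuation and deconvolution finish the proof.

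For $p=1$ the space variable is a Lagrange multiplier, and the curve comes in from infinity. For intermediate $p$ we have no such equation and use an expansion at large radii.

## 6 Discussion

### 6.1 Standard and robust accuracies

The isotropic accuracy formulas of [JS20] depend on the mean only through its profile. By Theorem 4.1, a short arc of the $\ell_\infty$ phase boundary determines all of them, for every loss, norm, radius and sampling ratio.

### 6.2 What remains open

For $1<p<\infty$ with $p\neq 2$, we prove uniqueness only under moment conditions, and we do not know whether two heavy-tailed profiles can share a threshold. We also assume identity covariance throughout. It is natural to ask which other families of perturbation sets have thresholds that determine the mean up to their symmetries.

## A Proofs for the threshold formula (Section 3)

### A.1 The function $T$

Put $\psi_1(b)=\mathbb E(b+H)_+$ and $\psi_2(b)=\|(b+H)_+\|_2$.

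**Lemma A.1.** *For $x>0$, the supremum defining $T(x)$ is attained at the unique $b$ with $x=\Phi(b)/\psi_1(b)$. At this point $T=\psi_2/\psi_1$ and $T'=1/\psi_2$. The function $T$ is analytic on $(0,\infty)$, with $T',T''>0$ and $T'(\infty)=\infty$. Also $T(0)=1$ and $T(x)\ge\max\{\sqrt{1+x^2},\sqrt2\,x\}$. Finally,*
$$\frac{\mathrm d\log T(x)^2}{\mathrm d(x^2)}=\kappa(x):=\frac{T'(x)}{xT(x)}\in(0,1],\qquad\kappa(0+)=1.\tag{A.1}$$

*Proof.* We have $\psi_1'=\Phi$, $\psi_2'=\psi_1/\psi_2$ and $\psi_2^2=b\psi_1+\Phi$. So the $b$-derivative of $(x+b)/\psi_2$ is $(\Phi-x\psi_1)/\psi_2^3$. The ratio $\Phi/\psi_1$ decreases from $\infty$ to $0$, with derivative $-(\Phi/\psi_1)^2\operatorname{Var}(H\mid H<b)<0$. Hence the maximizer is unique, and it is analytic in $x$ with negative derivative. The formulas for $T$ and $T'$ follow, and so do the claims about $T''$ and $T'(\infty)$.

Since $b\le\psi_2(b)\le\sqrt{1+b^2}$, we get $T(0)=1$. The choices $b=1/x$ and $b=0$ give the lower bounds. Finally, $\kappa=\psi_1^2/(\Phi\psi_2^2)$. This is at most one by Cauchy–Schwarz, and it tends to one as $b\to\infty$. ∎

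### A.2 The function $D_M$

The function $D_M(s,\varepsilon)$ is the distance in $L^2$ from $Y=M+sH$ to a closed convex set. Replacing $Z$ by $\mathbb E[Z\mid Y]$ shows that this distance depends only on the law of $Y$. By coupling, it is a $1$-Lipschitz function of that law in $W_2$. It is unchanged by random sign changes of $M$, so we take $M$ and $N$ symmetric whenever convenient.

The function $D_M$ is jointly convex, and it is even and $1$-Lipschitz in $s$. It decreases to zero in $\varepsilon$, by truncation of $Y$. If $\Theta$ is $Y$ minus its projection, then $\partial_sD_M^2=2\mathbb E[\Theta H]$. For nonzero $\vartheta\in L^2\cap L^q$, Hölder's inequality gives
$$D_M(s,\varepsilon)\ge\big(\mathbb E[Y\vartheta]-\varepsilon\|\vartheta\|_q\big)/\|\vartheta\|_2 .\tag{A.2}$$
Bounded choices of $\vartheta$ give continuity at $\varepsilon=0$, so $D_M$ is jointly continuous. Taking $\vartheta=\operatorname{sgn}H$ in (A.2) and $Z=0$ in the definition, we get for $s\geq0$
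$$s\,\mathbb E|H|-\varepsilon\le D_M(s,\varepsilon)\le\|M\|_2+s.\tag{A.3}$$

Next, set $F_M(s,\lambda)=\mathbb Ee_\lambda(M+sH)$, where
$$e_\lambda(y)=\min_z\Big\{(y-z)^2+\frac{2\lambda}p|z|^p\Big\}\quad(p<\infty),\qquad e_\lambda(y)=(|y|-\lambda)_+^2\quad(p=\infty).$$
For $p=1$ this gives $e_\lambda(y)=y^2-(|y|-\lambda)_+^2$. For $s>0$ we have
$$D_M^2=F_M(s,\varepsilon)\quad(p=\infty),\qquad D_M^2=\max_{\lambda\ge0}\Big\{F_M(s,\lambda)-\frac{2\lambda\varepsilon^p}p\Big\}\quad(p<\infty,\ \varepsilon>0).\tag{A.4}$$
To check the second formula, let $z_\lambda(y)$ be the minimizer in $e_\lambda$. Then $\mathbb E|z_\lambda(Y)|^p$ decreases continuously and strictly from $\mathbb E|Y|^p$ to zero. So the maximum is attained exactly at the least $\lambda$ with $\mathbb E|z_\lambda(Y)|^p\le\varepsilon^p$, and $Z=z_\lambda(Y)$ closes the duality gap. This $\lambda$ is positive when $D_M>0$.

**Lemma A.2.** *The minimum in (3.1) is attained at a unique point $s_M(\varepsilon)$, where $D_M>0$. The function $s_M$ is continuous on $[0,\infty)$ and tends to infinity. The function $\delta_M$ is continuous and decreases strictly from $\delta_M(0)\ge2$ to zero. If $\|M\|_2\le B$, then $s_M\ge1/T(B+1)$, and $s_M<s_1$ on $[0,1]$ for some $s_1$ depending only on $B$.*

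*Proof.* The choice $s=1$ gives $\sqrt{\delta_M}\le T(B+1)$. Any $s$ that does at least as well satisfies $s\ge1/T(B+1)$ and, by (A.3),
$$T\big((s\mathbb E|H|-\varepsilon)_+\big)\le sT(B+1).$$
Since $T$ is superlinear, this confines $s$ to a compact set, locally uniformly in $\varepsilon$.

If $D_M(s,\varepsilon)=0$, then $T(D_M(s+t,\varepsilon))\le T(t)\le e^{t^2/2}$ by (A.1), so $s$ is not a minimizer. The minimizers form an interval, because $T\circ D_M$ is convex in $s$. On this interval the convex function $D_M$ equals the strictly concave function $T^{-1}(s\sqrt{\delta_M})$. The interval is therefore a point, and continuity of $s_M$ and $\delta_M$ follows.

The function $D_M(s,\cdot)$ is convex and tends to zero, so it decreases strictly where it is positive. Hence $\delta_M$ decreases strictly. Also $\limsup_{\varepsilon\to\infty}\delta_M(\varepsilon)\le s^{-2}$ for every $s$, so $\delta_M\to0$ and $s_M\ge\delta_M^{-1/2}\to\infty$. The bound $\delta_M(0)\ge2$ follows from $D_M(s,0)\geq s$ and $T(x)\ge\sqrt2x$. ∎

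### A.3 Proof of Proposition 3.1

Let $\mathbf Z$ be the standard Gaussian matrix with rows $y_ix_i-\mu$. Let $K$ be the $\ell_p$ ball of radius $\varepsilon d^{1/p-1/2}$, and put $f(\theta)=\langle\mu,\theta\rangle-\max_{z\in K}\langle z,\theta\rangle$. Let $w$ range over the probability simplex of $\mathbb R^n$. With independent standard Gaussian vectors $g,h$, set
$$P(w,\theta)=w^{\mathsf T}\mathbf Z\theta+f(\theta),\qquad A(w,\theta)=\|w\|_{\ell_2}\langle h,\theta\rangle-\|\theta\|_{\ell_2}\langle g,w\rangle+f(\theta).$$
Separability means that $\min_wP(w,\theta)>0$ for some $\theta$. Gordon's inequality ([Gor88]; [TOH15, Theorem 3]) states that for $\theta$ in any compact set and any real $c$,
$$\mathbb P(\min_w\max_\theta P<c)\le2\,\mathbb P(\min_w\max_\theta A\le c),\qquad\mathbb P(\max_\theta\min_wP>c)\le2\,\mathbb P(\max_\theta\min_wA\ge c).$$

The empirical law of the entries of $\sqrt d\mu+sh$ converges to that of $M+sH$ in $W_2$. Hence
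$$D_d(s):=\operatorname{dist}(\mu+sh/\sqrt d,\,K)\to D_M(s,\varepsilon).$$
All limits in this proof are in probability. Write $s=s_M(\varepsilon)$.

*Suppose $\delta>\delta_M(\varepsilon)$.* Choose $x>D_M(s,\varepsilon)$ with $T(x)<s\sqrt\delta$, and let $b$ correspond to $x$ as in Lemma A.1. Take $w_i\propto(b+g_i)_+$. Then $\langle g,w\rangle\to x$ and $\sqrt d\|w\|_{\ell_2}\to T(x)/\sqrt\delta<s$. For all unit vectors $\theta$,
$$A(w,\theta)\le D_d(\sqrt d\|w\|_{\ell_2})-\langle g,w\rangle\le D_M(s,\varepsilon)-x+o(1).$$
The right side is negative in the limit. The second Gordon inequality, on the unit sphere, rules out separability.

*Suppose $\delta<\delta_M(\varepsilon)$.* Let $x=D_M(s,\varepsilon)>0$, with corresponding $b$. Optimality of $s$ gives $\partial_sD_M=\sqrt{\delta_M}\,\psi_2(b)$, and so $s\,\partial_sD_M=T(x)\psi_2(b)=x+b$.

Let $\theta$ be the unit vector pointing to $\mu+sh/\sqrt d$ from its projection on $K$. Then
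$$\langle h,\theta\rangle/\sqrt d=D_d'(s),\qquad f(\theta)=D_d(s)-sD_d'(s).$$
By convexity $D_d'(s)\to\partial_sD_M$, and therefore $f(\theta)\to-b$. Uniformly in $w$,
$$A(w,\theta)\ge\|w\|_{\ell_2}\big(\langle h,\theta\rangle-\|(g+b\mathbf 1)_+\|_{\ell_2}\big)+o(1)\ge\psi_2(b)\big(\sqrt{\delta_M/\delta}-1\big)+o(1),$$
since $\|w\|_{\ell_2}\ge n^{-1/2}$. The first Gordon inequality, on the unit ball, gives $\min_w\max_\theta P>0$ with probability tending to one. The minimax theorem then yields a separator. ∎

## B Proofs for $\ell_\infty$ and $\ell_1$ perturbations (Sections 4.1 and 4.2)

Throughout this appendix $p\in\{1,\infty\}$, and $M,N$ are symmetric. Let
$$U_M(s,\lambda)=2\,\mathbb E(M+sH-\lambda)_+^2 .$$
This is the solution at time $s^2$ of the heat equation $\partial_t=\frac12\partial_\lambda^2$, with initial data of quadratic growth. It is jointly analytic for $s>0$ and entire in $\lambda$. Moreover, $-\frac14\partial_\lambda^3U_M$ is the density of $M+sH$.

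For $\lambda\ge0$, the difference $u=F_M-F_N$ equals
$$U_M-U_N\quad(p=\infty),\qquad\qquad\mathbb EM^2-\mathbb EN^2-U_M+U_N\quad(p=1).\tag{B.1}$$
In both cases $u$ solves the heat equation. It is bounded on $(0,s_1]\times[0,\infty)$ for each $s_1$.

### B.1 From the threshold to the heat equation

**Lemma B.1.** *Let $\|M\|_2,\|N\|_2\le B$. There are $s_1>0$, $C>0$ and an interval $I\subset[0,\infty)$ of length one, all depending only on $B$, such that*
$$\sup_{\lambda\in I}|u(s_1,\lambda)|\le C\,\Delta(M,N).$$

*Proof.* Put $\eta=\Delta(M,N)$ and take $s_1$ from Lemma A.2. Since $M$ and $N$ can be exchanged, it suffices to show $u(s_1,\cdot)\le C\eta$ on $I$. Let $\varepsilon_1$ be the first radius at which $s_M=s_1$, so that $1<\varepsilon_1<\infty$.

*The boundary inequality.* For $\varepsilon\le\varepsilon_1$ and $s=s_M(\varepsilon)$,
$$T(D_N(s,\varepsilon))^2\ge s^2\delta_N(\varepsilon)\ge e^{-\eta}s^2\delta_M(\varepsilon)=e^{-\eta}\,T(D_M(s,\varepsilon))^2 .$$
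Both arguments of $T$ lie in $[0,B+s_1]$, where $\kappa$ is bounded below. So (A.1) gives $D_M^2-D_N^2\le C\eta$ at $(s,\varepsilon)$.

If $p=\infty$, let $\lambda(\varepsilon)=\varepsilon$. If $p=1$, let $\lambda(\varepsilon)$ be the maximizer in (A.4) for $N$ at the point $(s_M(\varepsilon),\varepsilon)$. That is, it is the least $\lambda\geq0$ with
$$\mathbb E(|N+s_M(\varepsilon)H|-\lambda)_+\le\varepsilon ,$$
and $\lambda(0)=\infty$. In both cases $\lambda:[0,\varepsilon_1]\to[0,\infty]$ is continuous. By (A.4),
$$u(s_M(\varepsilon),\lambda(\varepsilon))\le D_M^2-D_N^2\le C\eta\tag{B.2}$$
whenever $\lambda(\varepsilon)$ is finite. Let $\Gamma$ be the set of these points $(s_M(\varepsilon),\lambda(\varepsilon))$. It is closed.

We also have $u(s,0)\le C\eta$ for all $s$. For $p=1$, this value is zero. For $p=\infty$, it equals $\mathbb EM^2-\mathbb EN^2$ for every $s$, and (B.2) at $\varepsilon=0$ applies.

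*The interval.* For $p=\infty$, take $I=[0,1]$. For $p=1$, take $I=[\Lambda,\Lambda+1]$ with $\Lambda=B^2+s_1^2$. In the latter case $\lambda(\varepsilon_1)\le\Lambda/4$, because $(|y|-\lambda)_+\le y^2/(4\lambda)$ and $\varepsilon_1>1$. In both cases, every positive $\lambda_1\in I$ lies strictly between $\lambda(0)$ and $\lambda(\varepsilon_1)$.

*The stopping argument.* Let $X_t$ be a Brownian motion started at such a $\lambda_1$ and absorbed at zero. Put $t(\varepsilon)=s_1^2-s_M(\varepsilon)^2\in[0,s_1^2)$, and consider the continuous function
$$\varepsilon\mapsto X_{t(\varepsilon)}-\lambda(\varepsilon).$$
At $\varepsilon_1$ it equals $\lambda_1-\lambda(\varepsilon_1)$. If $p=\infty$, it is nonnegative at $0$ and negative at $\varepsilon_1$. If $p=1$, it is negative near $0$ and positive at $\varepsilon_1$. In either case it has a zero.

Thus the path $(\sqrt{s_1^2-t},X_t)$ meets $\Gamma$ by time $\max_\varepsilon t(\varepsilon)<s_1^2$. Let $\sigma$ be the first time that it meets $\Gamma$ or that $X_t=0$. Up to time $\sigma$, the process $u(\sqrt{s_1^2-t},X_t)$ is a bounded martingale, and at time $\sigma$ it is at most $C\eta$. Optional stopping gives $u(s_1,\lambda_1)\le C\eta$. ∎

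### B.2 Proof of Theorem 4.1

We first show that $\delta_M$ is analytic on $(0,\infty)$. The function $D_M$ is analytic wherever $s,\varepsilon,D_M>0$. For $p=\infty$ this follows from $D_M^2=U_M$. For $p=1$, the multiplier solves $\mathbb E(|Y|-\lambda)_+=\varepsilon$. The left side is analytic with nonzero $\lambda$-derivative, so the implicit function theorem applies.

Now $(s,\rho)=(s_M,\sqrt{\delta_M})$ solves
$$T(D_M)=\rho s,\qquad\partial_s(T\circ D_M)=\rho .$$
The Jacobian of this system in $(s,\rho)$ is $s\,\partial_s^2(T\circ D_M)\ge sT''(D_M)(\partial_sD_M)^2>0$. Since the solution is continuous in $\varepsilon$, it is analytic.

The hypothesis therefore gives $\delta_M=\delta_N$ on $(0,\infty)$, and by continuity at zero. By Lemma B.1, $u(s_1,\cdot)$ vanishes on $I$. Differentiating (B.1) three times shows that the densities of $M+s_1H$ and $N+s_1H$ agree on $I$. They are analytic, so they agree everywhere. Dividing the characteristic functions by that of $s_1H$ shows that $M$ and $N$ have the same law. ∎

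### B.3 Proof of Corollary 4.2

(a) The minimum over $\Pi$ is the $W_2$ distance between the empirical laws of the magnitudes of the entries of $\sqrt d\mu$ and $\sqrt d\mu'$. It converges to the $W_2$ distance between the profiles. Now apply Theorem 4.1.

(b) Fix a nondegenerate compact interval $J\subset(0,\min\{2,\delta\})$, and let $\varepsilon_M$ be the inverse function of $\delta_M$. By Proposition 3.1 and monotonicity, $\hat\varepsilon_{\lfloor td\rfloor}\to\varepsilon_M(t)$ in probability, uniformly in $t\in J$.

The map from the profile to $\varepsilon_M|_J$ is continuous, because $D_M$ is $1$-Lipschitz in $W_2$ and the minimizers in (3.1) stay in compact sets. It is injective by Theorem 4.1, so on a compact class its inverse is continuous. A profile in the class that minimizes $\sup_{t\in J}|\varepsilon_M(t)-\hat\varepsilon_{\lfloor td\rfloor}|$ is therefore consistent. ∎

### B.4 Proof of Theorem 4.3

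Constants depend only on $B$. Let $\nu$ be the law of $M$ minus the law of $N$.

*Upper bound.* By (B.1), $u(s_1,\cdot)$ extends to an entire function. It is bounded by $C$ on a fixed disc containing $I$ and $\{|z|\le3\}$ in its interior, and by $C\eta$ on $I$. The two-constants theorem, applied to this disc slit along $I$, gives $|u(s_1,z)|\le C\eta^c$ for $|z|\le2$.

By Cauchy's estimate, the same bound holds for $\partial_z^3u$ on $|z|\le1$. Since
$$\partial_z^3u(s_1,z)=\mp4\,\phi_{s_1}(z)\int e^{zm/s_1^2}\,e^{-m^2/2s_1^2}\,\nu(\mathrm dm),$$
a second use of Cauchy's estimate gives
$$\Big|\int m^le^{-m^2/2s_1^2}\,\nu(\mathrm dm)\Big|\le C\,l!\,s_1^{2l}\,\eta^c\qquad(l\ge0).$$

Let $f$ be $1$-Lipschitz with $f(0)=0$. By Jackson's theorem, $f(m)e^{m^2/2s_1^2}$ is within $C/k$ of a polynomial of degree $k$ on $[-B,B]$. This polynomial is bounded by $C$ there, so its coefficients are at most $C^k$. Hence
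$$W_1(|M|,|N|)\le W_1(M,N)=\sup_f\int f\,\mathrm d\nu\le C/k+(Ck)^k\eta^c .$$
Take $k$ to be a small multiple of $\log(1/\eta)/\log\log(1/\eta)$.

*Lower bound.* For each even $k\geq2$, there are symmetric $M,N$ with values in $[-B,B]$ whose first $k$ moments agree and which satisfy $\mathbb E|M|-\mathbb E|N|\ge c/k$. This is [CL11, Lemma 1], combined with Bernstein's theorem that the error of best polynomial approximation to $|x|$ has order $1/k$. In particular, $W_1(|M|,|N|)\ge c/k$.

Let $G(m)=\mathbb E(m+sH-\lambda)_+^2$, so that $G'''(m)=2\phi_s(m-\lambda)$. Fourier inversion gives $\|\phi_s^{(l)}\|_\infty\le\sqrt{l!}\,s^{-l-1}$. By (B.1) and Taylor's theorem,
$$|u(s,\lambda)|=2\Big|\int G\,\mathrm d\nu\Big|\le\frac{4B^{k+1}\|G^{(k+1)}\|_\infty}{(k+1)!}\le\frac{C^k}{\sqrt{k!}}$$
for all $\lambda\ge0$ and $s\ge1/T(B+1)$.

By (A.4), the same bound holds for $|D_M^2-D_N^2|$. Evaluate (3.1) at $s_M(\varepsilon)$ and at $s_N(\varepsilon)$, and use $\kappa\le1$. This yields $\Delta(M,N)\le C^k/\sqrt{k!}$. The right side is at most $\eta$ for an even $k$ of order $\log(1/\eta)/\log\log(1/\eta)$. ∎

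## C Proofs for general $p$ (Sections 4.3 and 4.4)

### C.1 The minimizer at large radii

**Lemma C.1.** *Let $1\le p<\infty$, and let $M$ range over a bounded subset of $L^2\cap L^p$. Put $s=s_M(\varepsilon)$ and $D=D_M(s,\varepsilon)$. As $\varepsilon\to\infty$, uniformly in $M$,*
$$s\sim\varepsilon/\|H\|_p,\qquad D\to0,\qquad\delta_M(\varepsilon)\sim s^{-2}.$$
*Suppose also that $p>1$ and that all moments of $M$ are uniformly bounded. If $\lambda$ is the maximizer in (A.4), then $\alpha:=\lambda s^{p-2}\sim s^{-2}/\mathbb E|H|^p$.*

*Proof.* Let $s_0=(\varepsilon-\|M\|_p)/\|H\|_p$. Then $D_M(s_0,\varepsilon)=0$, so $\sqrt{1+D^2}\le T(D)\le s/s_0$. Taking $\vartheta=|H|^{p-1}\operatorname{sgn}H$ in (A.2) gives $D\ge c(s-\varepsilon/\|H\|_p)$. Hence $s\le s_0+C(1+D)$, and
$$\sqrt{1+D^2}\le s/s_0\le1+C(1+D)/s_0 .$$
This forces $D\to0$ and $s/s_0\to1$, which proves the first statement.

For the second, put $\bar Y=H+M/s$. By scaling, the residual is
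$$\Theta=s\big(\bar Y-z_\alpha(\bar Y)\big)=s\alpha\,|z_\alpha(\bar Y)|^{p-1}\operatorname{sgn}\bar Y .$$
The quantity $|y-z_\alpha(y)|$ increases with $\alpha$. Since $\bar Y\to H$ and $\|\Theta\|_2=D\to0$, we must have $\alpha\to0$. Then $z_\alpha(\bar Y)\to H$ with $|z_\alpha(\bar Y)|\le|\bar Y|$, so $\mathbb E[\Theta H]\sim s\alpha\,\mathbb E|H|^p$.

Optimality of $s$ reads $sT'(D)\,\partial_sD_M=T(D)$. Equivalently, $s\,\mathbb E[\Theta H]=1/\kappa(D)$, and this tends to one. ∎

### C.2 Proof of Theorem 4.4

*Interpolation.* Let $M_t$ have the law of $M$ with probability $1-t$ and the law of $N$ with probability $t$. Then $F_{M_t}$ is affine in $t$. The optimizers $s_t$ in (3.1) and $\lambda_t$ in (A.4) are unique and stay in compact sets. Danskin's theorem, applied twice, and (A.1) give
$$\log\frac{\delta_N(\varepsilon)}{\delta_M(\varepsilon)}=\int_0^1\kappa\big(D_{M_t}(s_t,\varepsilon)\big)\,(F_N-F_M)(s_t,\lambda_t)\,\mathrm dt.\tag{C.1}$$
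Lemma C.1 applies uniformly in $t$, so the factor $\kappa$ tends to one. We drop the index $t$. With $\alpha=\lambda s^{p-2}$, scaling gives
$$(F_N-F_M)(s,\lambda)=s^2\big[\mathbb Ee_\alpha(H+N/s)-\mathbb Ee_\alpha(H+M/s)\big].$$

*Expansion in $\alpha$.* For $y\ne0$ we have $e_\alpha(y)=y^2\,\mathcal E(\alpha|y|^{p-2})$, where $\mathcal E(x)=e_x(1)$ takes values in $[0,1]$ and is analytic near zero. Put $r_i=p+i(p-2)$. We claim that
$$e_\alpha(y)=\sum_{i<j}a_i\alpha^{i+1}|y|^{r_i}+\alpha^{j+1}R_\alpha(y),\qquad a_i=\frac{2(-1)^i\,\mathsf C_{i+1}}{r_i},$$
where $|R_\alpha(y)|\le C|y|^r$ and $R_\alpha(y)\to a_j|y|^r$ as $\alpha\to0$.

If $j=0$, this follows from $\mathcal E(0)=0$ and $\mathcal E'(0)=2/p$. If $j>0$, then $p$ is even. Lagrange inversion of $z+\alpha z^{p-1}=y$ gives
$$z_\alpha(y)=\sum_{i\ge0}(-\alpha)^i\,\mathsf C_i\,y^{1+i(p-2)}$$
for small $\alpha y^{p-2}$. Integrating $e_\alpha'=2(y-z_\alpha)$ yields the coefficients $a_i$. The remainder bound holds for all $y$ because $\mathcal E$ is bounded.

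For $i<j$, the exponent $r_i$ is an even integer at most $2k-2$. These terms therefore contribute equally for $M$ and $N$.

*Expansion in $1/s$.* Let $G_\alpha(m)=\mathbb ER_\alpha(H+m)$, an even function. With $\mathrm{He}_l$ the Hermite polynomials,
$$G_\alpha^{(l)}(m)=\mathbb E[R_\alpha(H+m)\,\mathrm{He}_l(H)],\qquad|G_\alpha^{(l)}(m)|\le C_l(1+|m|^r).$$
The even moments of $M$ and $N$ below order $2k$ agree. Taylor's theorem therefore gives
$$\mathbb EG_\alpha(N/s)-\mathbb EG_\alpha(M/s)=\frac{G_\alpha^{(2k)}(0)}{(2k)!\,s^{2k}}\big(\mathbb EN^{2k}-\mathbb EM^{2k}\big)+O(s^{-2k-2}).$$
By dominated convergence, as $\alpha\to0$,
$$G_\alpha^{(2k)}(0)\to a_j\,\mathbb E[|H|^r\,\mathrm{He}_{2k}(H)]=a_j\,\mathbb E|H|^r\prod_{i=0}^{k-1}(r-2i).$$
The last identity comes from differentiating $\mathbb E|\sqrt vH|^r=v^{r/2}\mathbb E|H|^r$ a total of $k$ times at $v=1$, using the heat equation for the Gaussian density. The product is nonzero by the choice of $j$.

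Substituting $\alpha\sim s^{-2}/\mathbb E|H|^p$ and $s\sim\varepsilon/\|H\|_p$ in (C.1) proves the expansion. The final statement follows because a symmetric law with an exponential moment is determined by its even moments. ∎

### C.3 Proof of Theorem 4.5

Fix $s,\lambda>0$. The function $e_\lambda$ is even and has a Lipschitz derivative. For $1<p<\infty$ and $y\neq0$,
$$e_\lambda''(y)=\frac{2\lambda(p-1)|z_\lambda(y)|^{p-2}}{1+\lambda(p-1)|z_\lambda(y)|^{p-2}}.$$
For $p=\infty$ the second derivative is $2\cdot\mathbf 1\{|y|>\lambda\}$, and for $p=1$ it is $2\cdot\mathbf 1\{|y|<\lambda\}$. Thus, for $p>2$, the function $e_\lambda''$ is nondecreasing in $|y|$ and not constant.

Let $p>2$ and $G(m)=\mathbb Ee_\lambda(m+sH)$. For each $t>0$, the probability $\mathbb P(|m+sH|>t)$ increases strictly with $|m|$. Hence $G''$ increases strictly on $[0,\infty)$. So does $G'(m)/m$, since $G'(0)=0$. This means that $G$ is a strictly convex function of $m^2$.

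The hypothesis now gives $F_M(s,\lambda)<F_N(s,\lambda)$ for all $s,\lambda>0$. By (A.4), $D_M<D_N$ wherever $D_N>0$, and in particular at $(s_N(\varepsilon),\varepsilon)$. Using $s_N(\varepsilon)$ as a competitor in (3.1) gives $\delta_M(\varepsilon)<\delta_N(\varepsilon)$.

For $p<2$, the function $e_\lambda''$ is nonincreasing in $|y|$ and not constant, so $G$ is strictly concave in $m^2$. The same argument applies with $M$ and $N$ exchanged. ∎
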